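# A HYBRID PROJECTION METHOD WITH TWO HALF-SPACES AND OPTIMAL COMPLEXITY FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hybrid projection methods that project a fixed point onto cuts of depth $\varepsilon$ in order to solve a monotone Lipschitz variational inequality on a bounded set in a Hilbert space. We determine how many half-spaces such a method must store to reach the optimal complexity $O(1/\varepsilon)$. The usual CQ rule needs order $\varepsilon^{-2}$ steps on an affine problem in $\mathbb R^3$, even if it also keeps the last $\lfloor1/(100\varepsilon)\rfloor$ cuts. We show that one stored half-space suffices if part of the newest multiplier is withheld when that half-space is updated. If each iterate must remain the nearest point of the stored set, as in standard restricted-memory schemes, then two stored half-spaces are necessary and sufficient. Given a bound on the diameter, the new methods adapt to unknown Hölder continuity.

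## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. For a mapping $A:C\to H$, the variational inequality problem asks for $p\in C$ with
$$\langle Ap,z-p\rangle\ge0,\qquad\forall z\in C.\tag{1.1}$$

We use the following terminology.

1. $A$ is *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ on $C$, and *monotone* if this holds with $\eta=0$.
2. $A$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if $\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2$ on $C$.
3. For monotone $A$, a point $\bar x\in C$ is an *$\varepsilon$-solution* of (1.1) if $\langle Az,\bar x-z\rangle\le\varepsilon$ for all $z\in C$.

**Special cases.**

1. Smooth convex-concave saddle point problems have the form (1.1) with $A$ monotone and Lipschitz.
2. So does the fixed point problem for a strict pseudo-contraction $T:C\to C$, with $A=I-T$.
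3. A relaxed $(\mu,\nu)$-cocoercive $L$-Lipschitz mapping is monotone when $\nu\ge\mu L^2$, and strongly monotone when $\nu>\mu L^2$.

Liu [9] treated the last class, with $\nu>\mu L^2$, together with equilibrium and fixed point problems. That paper uses the shrinking projection method of Takahashi, Takeuchi and Kubota [22], in which the starting point is projected onto a set that gains one half-space at each step. The CQ method of Haugazeau [5] and Nakajo and Takahashi [14] avoids this growth by replacing all old cuts with
$$Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\}.$$
Hybrid methods for mappings that are only monotone and Lipschitz were given in [11, 13]. These results prove strong convergence, but do not say how much speed is lost when cuts are discarded.

We study this question for the level form of the hybrid method, which involves no forward step. Fix $\varepsilon>0$ and $x_0\in C$, put $C_0=C$, and let
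$$\begin{cases}H_n=\{z:\langle Ax_n,x_n-z\rangle\ge\varepsilon\},\\ x_{n+1}=P_{C_n\cap H_n}x_0,\\ C_n\cap H_n\subset C_{n+1}\subset C.\end{cases}\tag{1.2}$$
For monotone $A$, once the constraints become inconsistent, a convex combination of the iterates is an $\varepsilon$-solution.

We say that (1.2) has *memory $j$* if each $C_n$ is the intersection of $C$ with at most $j$ closed half-spaces. We call it *standard* if $P_{C_n}x_0=x_n$ for every $n$. The CQ rule $C_n=C\cap Q_n$ is standard and has memory one.

Level methods, including versions for variational inequalities, are due to Lemaréchal, Nemirovskii and Nesterov [8]. Restricted-memory versions were developed by Kiwiel [6], Ben-Tal and Nemirovski [2], and Bello Cruz and de Oliveira [1]. In our setting their basic estimate reads as follows.

**Theorem 1.1.** *Suppose that $\operatorname{diam}C\le D$ and $\|Ax\|\le M$ on $C$. If a standard scheme (1.2) generates $x_N$, then $N\le M^2D^2/\varepsilon^2$.*

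Indeed, each step has length at least $\varepsilon/M$, and the squared lengths sum to at most $D^2$.

For convex minimization, Lan [7] obtained optimal rates in the smooth case with very little memory. For monotone $L$-Lipschitz mappings, the optimal dimension-free order for deterministic methods is $LD^2/\varepsilon$ [15, 19]. It is attained by the mirror-prox method [15], and by parameter-free methods such as [21, 23]. We know of no published bound of this order for a bounded-memory scheme (1.2).

In this paper we prove the following for monotone Lipschitz problems on bounded sets.

- A scheme with memory one, and a standard scheme with memory two, have complexity $O(1/\varepsilon)$ (Theorem 3.1). With restarts and a diameter bound they need no smoothness constants and also cover Hölder mappings (Theorem 3.2).
- Every standard scheme with memory one has worst-case complexity of order $\varepsilon^{-2}$. Adding up to $1/(100\varepsilon)$ recent cuts to the CQ rule does not improve this (Theorem 3.3 and Corollary 3.4).

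Corollary 3.5 applies the method to relaxed cocoercive mappings with $\nu>\mu L^2$.

When $C=H$, the method with memory one is easy to describe. Fix $\theta=1/(100L)$. If the multiplier of the newest cut is at most $\theta$, leave the stored half-space unchanged. Otherwise store
$$\{z:\langle x_0-x_{n+1}-\theta Ax_n,\ z-x_{n+1}\rangle\le0\}$$
in place of $Q_{n+1}$. Each step still costs one value of $A$ and one projection onto two half-spaces.

The idea of using the latest value of $A$ only provisionally comes from Popov [20]; see also [12]. Here it affects only which half-space is stored. Aggregation by multipliers is taken from bundle methods [6]. Treating a Hölder mapping as Lipschitz above a small scale follows [17].

## 2. Preliminaries

Fix $x_0\in C$ and $\varepsilon>0$, and write $\tau(z)=\frac12\|z-x_0\|^2$. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$. If $x=P_Kx_0$, then $\tau(z)\ge\tau(x)+\frac12\|z-x\|^2$ for all $z\in K$.

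**Definition 1.** The *cut* at $x_k\in C$ is the affine function
$$c_k(z)=\varepsilon+\langle Ax_k,z-x_k\rangle,$$
so that $H_k=\{c_k\le0\}$. An *aggregate* is a finite convex combination $q=\sum\pi_kc_k$, recorded together with its *barycenter* $\sum\pi_kx_k$.

An aggregate is stored as two vectors and one number. Convex combinations of aggregates can be computed from these data.

**Definition 2.** ([4]) For $\theta>0$, the *regularized gap* at $x_0$ is
$$G=\sup_{z\in C}\{\langle Ax_0,x_0-z\rangle-\tau(z)/\theta\}.$$

If $\langle Ax_0,x_0-z\rangle\le\gamma\|z-x_0\|$ on $C$, then
$$0\le G\le\theta\gamma^2/2.\tag{2.1}$$
One can always take $\gamma=\|Ax_0\|$.

The first lemma is the usual accuracy certificate; see [16].

**Lemma 2.1.** *Let $A$ be $\eta$-strongly monotone with $\eta\ge0$, and let $q$ be an aggregate with barycenter $\bar x$. If $z\in C$ and $q(z)\ge0$, then*
$$\langle Az,\bar x-z\rangle+\eta\|\bar x-z\|^2\le\varepsilon.$$
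*In particular, $\bar x$ is an $\varepsilon$-solution if $q\ge0$ on $C$.*

*Proof.* We have
$$\varepsilon\ge\sum\pi_k\langle Ax_k,x_k-z\rangle\ge\sum\pi_k\big(\langle Az,x_k-z\rangle+\eta\|x_k-z\|^2\big).$$
Now use the convexity of the squared norm. ∎

The second lemma combines the theorem of the alternative with the multiplier rule under Slater's condition.

**Lemma 2.2.** ([3], [10, Section 8.3]) *Let $q_1,\dots,q_j$ be continuous affine functions, no convex combination of which is nonnegative on $C$. Then they are all negative at some point of $C$. Moreover, the projection $x$ of $x_0$ onto $C\cap\{q_1\le0,\dots,q_j\le0\}$ minimizes $\tau+\sum\lambda_iq_i$ over $C$ for some multipliers $\lambda_i\ge0$ with $\lambda_iq_i(x)=0$. Consequently,*
$$\tau(z)+\sum\lambda_iq_i(z)\ge\tau(x)+\tfrac12\|z-x\|^2,\qquad\forall z\in C.\tag{2.2}$$

## 3. Main results

Let $\theta>0$. We define two algorithms together. They maintain an old aggregate $a_n$ and a recent aggregate $b_n$. Both are absent at $n=0$; an absent aggregate imposes no constraint and has multiplier zero.

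At step $n$, **Algorithm I** uses the list $(a_n,c_n)$ and **Algorithm II** uses the list $(a_n,b_n,c_n)$.

1. Evaluate $Ax_n$. If some convex combination of the list is nonnegative on $C$, stop and return its barycenter.
2. Otherwise, let $x_{n+1}$ be the projection of $x_0$ onto the subset of $C$ where all members of the list are nonpositive. Let $\alpha_n,\beta_n,\lambda_n$ be multipliers of $a_n,b_n,c_n$. In Algorithm I, $\beta_n=0$.
3. Put $t_{n+1}=\min\{\theta,\beta_n+\lambda_n\}$ and
$$b_{n+1}=(1-w_n)b_n+w_nc_n,\qquad w_n=\begin{cases}1,&\beta_n=0\text{ or }\lambda_n\ge\theta,\\ \lambda_n/t_{n+1},&\text{otherwise.}\end{cases}$$
4. If $\beta_n+\lambda_n\le\theta$, put $a_{n+1}=a_n$. Otherwise put
$$a_{n+1}=\frac{\alpha_na_n+\beta_nb_n+\lambda_nc_n-\theta b_{n+1}}{\alpha_n+\beta_n+\lambda_n-\theta}.\tag{3.1}$$

In Algorithm I we always have $b_{n+1}=c_n$, and only $a_n$ needs to be stored.

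The plan of the proof is as follows. After an update of $a_n$, the withheld weight $\theta$ forces $\tau$ to increase whenever the iterates advance across the recent cut. The iterates could avoid this cost only by travelling around long loops. Between two updates they are projections onto one fixed convex set, and we use this to bound the length of their path.

**Theorem 3.1.** *Suppose that $A:C\to H$ satisfies*
$$\theta\|Ax-Ay\|\le\tfrac1{100}\max\{\|x-y\|,\sqrt{\theta\varepsilon}\},\qquad\forall x,y\in C.\tag{3.2}$$
*Algorithm I is a scheme (1.2) with memory one, and Algorithm II is a standard scheme with memory two. If either algorithm generates $x_N$, then*
$$N\varepsilon\le\frac4\theta\|x_N-x_0\|^2+2G.\tag{3.3}$$
*In particular, suppose that $A$ is monotone and $L$-Lipschitz, $\operatorname{diam}C\le D$ and $\theta=1/(100L)$. Then both algorithms return an $\varepsilon$-solution after at most $1+(400LD^2+2G)/\varepsilon$ evaluations of $A$.*

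*Proof.* Let $\rho=\sqrt{\theta\varepsilon}$. Measure lengths in units of $\rho$ and replace $A$ by $(\rho/\varepsilon)A$. This divides the cuts and $G$ by $\varepsilon$, and the multipliers by $\theta$. We may therefore assume that
$$\varepsilon=\theta=1,\qquad\|Ax-Ay\|\le\kappa\max\{1,\|x-y\|\},\qquad\kappa=\tfrac1{100}.$$

Write
$$g_n=Ax_n,\qquad\tau_n=\tau(x_n),\qquad s_n=\|x_{n+1}-x_n\|,\qquad d_n=\langle g_n,x_n-x_{n+1}\rangle.$$
Then $d_n\ge1$, with equality if $\lambda_n>0$. In particular, $s_n>0$.

For $n\ge1$ and $b_n=\sum\pi_kc_k$, put
$$h_n=\sum\pi_kg_k,\qquad E_n=\sum\pi_k\|x_k-x_n\|,\qquad e_n=\|g_n-h_n\|.$$
Set $h_0=g_0$ and $E_0=e_0=t_0=0$. We have
$$e_n\le\kappa(1+E_n),\qquad E_{n+1}\le(1-w_n)E_n+s_n,\tag{3.4}$$
and $E_{n+1}=s_n$ if $w_n=1$. Finally, let $U_n=\{z\in C:a_n(z)\le0\}$, with $U_n=C$ while $a_n$ is absent.

We must show that $N\le8\tau_N+2G$. There are six steps.

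**Step 1.** *The algorithms are schemes of the stated types. Moreover, $x_n,x_{n+1}\in U_n$ and*
$$\tau(z)-\tau_n\ge t_n\langle h_n,x_n-z\rangle+\tfrac12\|z-x_n\|^2,\qquad\forall z\in U_n.\tag{3.5}$$

If $\beta_n+\lambda_n\le1$, then $t_{n+1}b_{n+1}=\beta_nb_n+\lambda_nc_n$. Otherwise, the numerator in (3.1) equals
$$\alpha_na_n+\beta_nb_n+(\lambda_n-1)c_n\quad\text{if }\lambda_n\ge1,$$
and equals
$$\alpha_na_n+(\beta_n+\lambda_n-1)b_n\quad\text{if }\lambda_n<1.$$
So in this case $a_{n+1}$ is a convex combination of the list, and it vanishes at $x_{n+1}$ by complementary slackness.

In all cases $x_{n+1}\in U_n\cap U_{n+1}$, $b_{n+1}(x_{n+1})\le0$ and $t_{n+1}b_{n+1}(x_{n+1})=0$. Also, $\alpha_na_n+\beta_nb_n+\lambda_nc_n$ is the sum of $t_{n+1}b_{n+1}$ and a nonnegative multiple of $a_{n+1}$. Thus (2.2) gives (3.5) at index $n+1$. At index $0$, (3.5) is an equality.

Take $C_n=U_n$ in Algorithm I and $C_n=U_n\cap\{b_n\le0\}$ in Algorithm II. The new aggregates are convex combinations of the list, so (1.2) holds.

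In Algorithm II, every $z\in C_n$ satisfies $t_n\langle h_n,x_n-z\rangle\ge0$. By (3.5), $P_{C_n}x_0=x_n$ and
$$\tau_{n+1}-\tau_n\ge\tfrac12s_n^2.\tag{3.6}$$

**Step 2.** *The sum $S=\sum_{n<N}s_n^2$ satisfies*
$$S\le3\tau_N+\tfrac32\kappa N.\tag{3.7}$$

Use (3.5) with $z=x_{n+1}$ and (2.2) with $z=x_n$. Since $c_n(x_n)=1$ and the stored aggregates are nonpositive at $x_n$, we get
$$t_n(d_n-e_ns_n)+\tfrac12s_n^2\le\tau_{n+1}-\tau_n\le\lambda_n-\tfrac12s_n^2.\tag{3.8}$$

For Algorithm II, (3.7) follows from (3.6). For Algorithm I, we have $E_n=s_{n-1}$, where $s_{-1}=0$. Hence
$$e_ns_n\le\tfrac\kappa2(1+s_{n-1}^2+2s_n^2).$$
Summing the left inequality in (3.8) gives $\tau_N\ge\frac12S-\frac\kappa2(N+3S)$, which implies (3.7).

**Step 3.** *Call step $n$ slow if $w_n<1$. Every slow step satisfies*
$$E_n>2,\qquad s_n\le E_n-E_{n+1},\qquad1\le2\kappa(E_n^2-E_{n+1}^2).\tag{3.9}$$

Slow steps occur only in Algorithm II. In that algorithm, (3.6) and (3.8) give $0<s_n^2\le\lambda_n$ at every step. Therefore $t_n>0$ and $b_n(x_n)=0$ for all $n\ge1$.

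At a slow step $\beta_n>0$, so $b_n(x_{n+1})=0$ as well. Thus $\langle h_n,x_n-x_{n+1}\rangle=0$, and
$$1\le d_n\le e_ns_n,\qquad s_n^2\le\lambda_n\le w_n<1.$$
It follows that $e_n>1$. By (3.4), $E_n>99$ and $e_n\le2\kappa E_n$. Consequently,
$$s_n\le e_ns_n^2\le w_ne_n\le\tfrac12w_nE_n.$$
Now (3.4) gives $E_n-E_{n+1}\ge w_nE_n-s_n\ge s_n$. Hence
$$E_n^2-E_{n+1}^2\ge E_ns_n\ge\frac{e_ns_n}{2\kappa}\ge\frac1{2\kappa},$$
which proves (3.9).

Define $\omega_n=E_n^2-E_{n+1}^2$ for slow steps and $\omega_n=E_n^2$ for the others. Then $\omega_n\ge0$. Since $E_0=0$, and $E_{n+1}=s_n$ at steps that are not slow, telescoping gives
$$\sum_{n<N}\omega_n\le S.\tag{3.10}$$

**Step 4.** *Call step $n$ quiet if $\beta_n+\lambda_n\le1$. At a quiet step:*

*(a) if $E_n>2$, then $s_n\le2(E_n-E_{n+1})$;*

*(b) if $E_n\le2$, then $E_{n+1}=s_n\le1$ and $d_n=1$.*

Slow steps are covered by (3.9), so we may assume $E_{n+1}=s_n$. By (3.8),
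$$s_n^2\le\lambda_n-t_n(d_n-e_ns_n)\le1+e_ns_n.\tag{3.11}$$
Hence $s_n\le1+e_n\le1+\kappa(1+E_n)$.

If $E_n>2$, this bound is at most $\frac23E_n$, and (a) follows.

If $E_n\le2$, then $e_ns_n\le6\kappa<d_n$. The first inequality in (3.11) then gives $0<s_n^2\le\lambda_n\le1$. This proves (b).

**Step 5.** *The length of the path between two updates.*

Divide the steps $0,\dots,N-1$ into *phases* by cutting after each step that is not quiet. Consider a phase consisting of steps $m,\dots,m'-1$, and put $K=m'-m$. All its steps except possibly the last are quiet. Thus $U_m=\dots=U_{m'-1}$, and this set contains $x_m,\dots,x_{m'}$.

Choose indices $m=i_0<i_1<\dots<i_T=m'$ as follows. Let $i_{l+1}$ be the least $j$ with $i_l<j<m'$ and $\|x_j-x_{i_l}\|\ge1$. If there is none, let $i_{l+1}=m'$. Put
$$r_l=\|x_{i_{l+1}}-x_{i_l}\|,\qquad\Delta_l=\langle g_{i_l},x_{i_l}-x_{i_{l+1}}\rangle,\qquad\ell=\sum_{l<T}r_l.$$
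For $i_l\le n<i_{l+1}$ we have $\|x_n-x_{i_l}\|<1$, and so $\|g_n-g_{i_l}\|\le\kappa$. Therefore
$$\Big|\Delta_l-\sum_{n=i_l}^{i_{l+1}-1}d_n\Big|\le\kappa\sum_{n=i_l}^{i_{l+1}-1}s_n,\qquad r_l\le1+s_{i_{l+1}-1}.\tag{3.12}$$

We claim that
$$\ell\le2E_m+s_{m'-1}+3+\sqrt{2K}.\tag{3.13}$$

Let $p$ be the first index in $[m,m'-1]$ with $E_p\le2$. If there is none, let $p=m'-1$. Step 4(a) gives $\sum_{n=m}^{p-1}s_n\le2E_m$. By induction, Step 4(b) applies to all of the steps $p,\dots,m'-2$.

The last segment has $r_{T-1}\le1+s_{m'-1}$. Among the other segments, those with $i_{l+1}\le p$ have total length at most $2E_m$. At most one has $i_l<p<i_{l+1}$, and its length is at most $2$ by (3.12).

It remains to consider $l\le T-2$ with $i_l\ge p$. Write $i=i_l$ and $j=i_{l+1}$. Step 4(b), (3.4) and (3.12) give
$$1\le r_l\le2,\qquad0<\Delta_l\le(1+\kappa)(j-i),\qquad\|h_i-g_i\|\le3\kappa,\qquad\|h_j-g_i\|\le5\kappa.$$
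Since $U_i=U_j$, we may add (3.5) at index $i$ with $z=x_j$ to (3.5) at index $j$ with $z=x_i$. This yields
$$r_l^2\le\langle t_jh_j-t_ih_i,x_i-x_j\rangle\le(t_j-t_i)\Delta_l+8\kappa r_l.$$
As $r_l\ge1$, we conclude that $t_j>t_i$ and
$$r_l^2\le2(t_j-t_i)(j-i).$$

These segments are consecutive, and all $t_n$ lie in $[0,1]$. So the increments $t_j-t_i$ sum to at most $1$. By the Cauchy–Schwarz inequality, the segments have total length at most $\sqrt{2K}$. This proves (3.13).

**Step 6.** *Counting the steps.*

Put $G_m=G$ if $m=0$ and $G_m=0$ otherwise. We show that each phase satisfies
$$K\le\tau_{m'}-\tau_m+G_m+47\kappa\sum_{n=m}^{m'-1}(1+\omega_n+s_n^2).\tag{3.14}$$

If all its steps are slow, this follows from (3.6) and (3.9). Otherwise, telescoping up to the first step that is not slow gives $E_m^2\le\sum_{n=m}^{m'-1}\omega_n$.

If $m>0$, then step $m-1$ was not quiet, so $t_m=1$. Using (3.5) in this case, and the definition of $G$ when $m=0$, we obtain
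$$\langle h_m,x_m-x_{m'}\rangle\le\tau_{m'}-\tau_m+G_m.$$
All segments except the last have length at least $1$. Hence $\|g_{i_l}-h_m\|\le\kappa(1+E_m+\ell)$ for $l<T$, and
$$\sum_{l<T}\Delta_l\le\tau_{m'}-\tau_m+G_m+\kappa(1+E_m+\ell)\ell.$$
By (3.13) and the Cauchy–Schwarz inequality,
$$(1+E_m+\ell)\ell\le\big(3E_m+s_{m'-1}+6\sqrt K\big)^2\le46\big(E_m^2+s_{m'-1}^2+K\big).$$
On the other hand, $d_n\ge1$ and (3.12) give
$$K\le\sum_{l<T}\Delta_l+\frac\kappa2\sum_{n=m}^{m'-1}(1+s_n^2).$$
Together these estimates prove (3.14).

Now sum (3.14) over the phases, and use (3.10) and (3.7):
$$N\le\tau_N+G+0.47(N+2S)\le3.82\,\tau_N+G+0.4841\,N.$$
Thus $N\le8\tau_N+2G$, which is (3.3). The last assertion of the theorem follows from Lemma 2.1. ∎

We next remove the term $G$ and the need to know $L$. Suppose that $\operatorname{diam}C\le D$, where $D>0$. Take any $y\in C$ and let $x_0$ minimize $\langle Ay,\cdot\rangle$ over $C$. For $j=0,1,\dots$, run either algorithm afresh from $x_0$ with
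$$\theta_j=4^{-j}D^2/\varepsilon,$$
abandoning the run if it has not stopped at any step $n\le5\cdot4^j$. We call this the *restarted algorithm*. Its only numerical inputs are $\varepsilon$ and $D$.

**Theorem 3.2.** *Let $\operatorname{diam}C\le D$. Let $A$ be monotone and satisfy $\|Ax-Az\|\le M\|x-z\|^\sigma$ for distinct $x,z\in C$, where $M>0$ and $0\le\sigma\le1$. Then the restarted algorithm returns an $\varepsilon$-solution after at most*
$$\max\Big\{8,\ 32D^2\Big(\frac{100M}{\varepsilon}\Big)^{2/(1+\sigma)}\Big\}$$
*evaluations of $A$.*

*Proof.* Any returned point is an $\varepsilon$-solution by Lemma 2.1. Let $j$ be the first index for which $\rho=2^{-j}D$ satisfies $M\rho^{1+\sigma}\le\varepsilon/100$. Since $\theta_j=\rho^2/\varepsilon$, for every $r>0$ we have
$$\theta_jMr^\sigma\le\theta_jM\rho^{\sigma-1}\max\{r,\rho\}\le\tfrac1{100}\max\{r,\rho\}.$$
So (3.2) holds in run $j$.

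By the choice of $x_0$, (2.1) applies with $\gamma=\|Ax_0-Ay\|$. Condition (3.2) gives $\theta_j\gamma\le D/100$, and hence $2G\le D^2/\theta_j$. By (3.3), run $j$ cannot generate $x_N$ with $N>5\cdot4^j$. It therefore stops within its budget.

The total number of evaluations is at most $1+\sum_{i\le j}6\cdot4^i\le8\cdot4^j$. By the minimality of $j$, either $j=0$ or $4^j\le4D^2(100M/\varepsilon)^{2/(1+\sigma)}$. ∎

For $\sigma=1$ the bound is $\max\{8,3200MD^2/\varepsilon\}$, which has the optimal order. We now show that the CQ rule cannot achieve this order, even with a long window of recent cuts.

**Theorem 3.3.** *Let $0<\varepsilon\le1/100$, and let $k$ be an integer with $0\le k\le1/(100\varepsilon)$. Let $C$ be the ball of radius $3$ about $x_0=0$ in $\mathbb R^3$. Consider the monotone $1$-Lipschitz mapping*
$$Ax=Jx-\varepsilon\xi,\qquad J(z_1,z_2,z_3)=(0,-z_3,z_2),\qquad\xi=(1,1,0),$$
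*and the iteration*
$$x_{n+1}=P_{C\cap Q_n\cap H_{\max\{0,n-k\}}\cap\dots\cap H_n}\,x_0.$$
*All iterates $x_n$ with $n\le1/(500\varepsilon^2)$ exist and lie in the unit ball. No point of their convex hull is an $\varepsilon$-solution.*

*Proof.* **Step 1.** *For $1\le n\le k+1$,*
$$\|x_n-x_1\|\le\rho_n:=(\|x_n\|^2-\tfrac12)^{1/2}\le3(n-1)\varepsilon\le0.03.\tag{3.15}$$

We have $H_0=\{z:\langle\xi,z\rangle\ge1\}$ and $x_1=\xi/2$. In this range no cut has been discarded, so the sets $Q_n$ are redundant. The first inequality in (3.15) follows from $x_n\in H_0$.

Assume (3.15) up to some $n\le k$. Put $v=(0,0,-1)$ and $z=x_n+3\varepsilon v\in C$. Since $v\perp\xi$, we have $z\in H_0$.

For $1\le j\le n$, the number $-\langle Ax_j,v\rangle$ is the second coordinate of $x_j$, which exceeds $1/3$. As $c_j(x_n)\le\varepsilon$, we get $z\in H_j$. Therefore $x_{n+1}$ exists and
$$\rho_{n+1}^2\le\rho_n^2+6\varepsilon\langle x_n-x_1,v\rangle+9\varepsilon^2\le(\rho_n+3\varepsilon)^2.$$

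**Step 2.** *For $k+1\le n\le1/(500\varepsilon^2)$, the point $x_{n+1}$ exists and*
$$\|x_{n+1}-x_n\|\le3\varepsilon,\qquad\|x_{n+1}\|^2\le\|x_n\|^2+9\varepsilon^2,\qquad\|Jx_{n+1}\|^2\ge\|Jx_n\|^2-26\varepsilon^2.\tag{3.16}$$

By (3.15), $\|x_{k+1}\|^2\le0.51$ and $\|Jx_{k+1}\|^2\ge0.22$. Assume (3.16) at the indices $k+1,\dots,n-1$. The norms of the iterates do not decrease, so
$$\tfrac12\le\|x_n\|^2<0.53,\qquad\|Jx_n\|>0.4.$$

Let $u$ and $\xi'$ be the components of $Ax_n$ and $\xi$ orthogonal to $x_n$. Since $Jx_n\perp x_n$, we have $u=Jx_n-\varepsilon\xi'$, and hence $\|u\|>1/3$. Put $\lambda=\varepsilon/\|u\|^2\le9\varepsilon$ and
$$x^+=x_n-\lambda u=\Big(1-\lambda\varepsilon\frac{\langle\xi,x_n\rangle}{\|x_n\|^2}\Big)x_n-\lambda Ax_n.$$
This point lies on the boundaries of both $Q_n$ and $H_n$, and the coefficient of $x_n$ is positive. Thus $x^+=P_{Q_n\cap H_n}0$. Also $\|x^+-x_n\|\le3\varepsilon$, so $x^+\in C$.

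Now let $n-k\le j<n$. Then $j\ge1$ and $x_n\in H_j$. By (3.15) and the induction hypothesis,
$$\|x_j-x_n\|\le0.06+3k\varepsilon\le0.09.$$
It follows that $\langle Ax_j,u\rangle\ge\|u\|^2-0.09\|u\|>0$, so $x^+\in H_j$. Hence $x_{n+1}=x^+$.

The first two inequalities in (3.16) follow because $u\perp x_n$. For the third, $\langle Jx_n,J^2x_n\rangle=0$ gives
$$\|Jx_{n+1}\|^2\ge\|Jx_n\|^2+2\lambda\varepsilon\langle Jx_n,J\xi'\rangle\ge\|Jx_n\|^2-18\sqrt2\,\varepsilon^2.$$

**Step 3.** *No point of the convex hull is an $\varepsilon$-solution.*

By Steps 1 and 2, the iterates in question lie in the unit ball. For $\|\bar x\|\le1$ and $z=(3,0,0)\in C$,
$$\langle Az,\bar x-z\rangle=\varepsilon(3-\langle\xi,\bar x\rangle)\ge(3-\sqrt2)\varepsilon>\varepsilon.\qquad∎$$

We can now state the memory requirements exactly.

**Corollary 3.4.** *Let $0<\varepsilon\le1/100$. Consider all problems in which $A$ is monotone and $1$-Lipschitz, $\|Ax_0\|\le1$, and $C$ lies in the ball of radius $3$ about $x_0$. For schemes (1.2) on this class:*

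1. *With memory zero, the iterates may cycle and the subproblem may never become infeasible.*
2. *Every standard scheme with memory one takes $\Theta(\varepsilon^{-2})$ steps in the worst case.*
3. *There is a scheme with memory one, and a standard scheme with memory two, taking $O(\varepsilon^{-1})$ steps.*

*Proof.* For (1), take $C=[-1,1]$, $x_0=0$ and $Ax=x-2\varepsilon$. The iterates alternate between $0$ and $1/2$.

For (2), the upper bound is Theorem 1.1. For the lower bound, use the problem in Theorem 3.3. Suppose that $x_n\ne x_0$ is interior to $C$ and is the projection of $x_0$ onto the intersection of $C$ with one half-space. Then it is the projection onto that half-space, which must therefore be $Q_n$. By induction, the scheme coincides with the iteration of Theorem 3.3 with $k=0$ for $n\le1/(500\varepsilon^2)$.

Part (3) follows from Theorem 3.1 and (2.1), with $\theta=1/100$. ∎

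Finally, we return to the class of mappings considered in [9]. Here $C$ need not be bounded.

**Corollary 3.5.** *Let $A$ be relaxed $(\mu,\nu)$-cocoercive and $L$-Lipschitz, with $\eta=\nu-\mu L^2>0$. Let $p$ be the unique solution of (1.1). Suppose that $L$, $\eta$, a point $y\in C$ and a number $R>0$ with $\|y-p\|\le R$ are given. Then either algorithm yields $\bar x\in C$ with $\|\bar x-p\|\le R/2$ after at most $6402L/\eta+2$ evaluations of $A$.*

*Proof.* Put $x_0=P_C(y-Ay/L)$, $\theta=1/(100L)$ and $\varepsilon=\eta R^2/4$. Since $p=P_C(p-Ap/L)$, we have $\|x_0-p\|\le2R$ and $\|x_0-y\|\le3R$. For $z\in C$, the projection inequality gives
$$\langle Ax_0,x_0-z\rangle\le\langle Ax_0-Ay+L(y-x_0),x_0-z\rangle\le6LR\|z-x_0\|.$$
By (2.1), $G\le0.18LR^2$.

Run the algorithm until the first step $n$ at which it stops or $\|x_{n+1}-x_0\|\ge2R$. By (3.3), $n\le6402L/\eta$.

If it stops, it provides an aggregate that is nonnegative at $p$. Otherwise, (2.2) gives
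$$(\alpha_na_n+\beta_nb_n+\lambda_nc_n)(p)\ge\tau(x_{n+1})-\tau(p)\ge0.$$
The multipliers are not all zero, because $x_{n+1}\ne x_0$. Normalizing them again gives an aggregate that is nonnegative at $p$.

Let $\bar x$ be the barycenter of this aggregate. Lemma 2.1 and (1.1) give $\eta\|\bar x-p\|^2\le\varepsilon$. ∎

**Remark 1.** Repeating Corollary 3.5 gives strong convergence, with $O(L/\eta)$ evaluations for each halving of the error bound. This matches the order obtained by a different method in [18]. The usual contraction estimate for the forward step $I-\lambda A$, which is the step used in [9], gives $O(L^2/\eta^2)$.

**Remark 2.** The bounds count evaluations of $A$. They assume that the subproblems over $C$ are solved exactly, with multipliers. When $C=H$, these subproblems reduce to problems in two or three scalar variables.

The cuts in (1.2) may exclude exact solutions. For merely monotone $A$, our conclusion is therefore a certified $\varepsilon$-solution, and we do not claim that the iterates converge to the nearest solution. The lower bounds concern a fixed starting point and a fixed depth $\varepsilon$.
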